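# Partition-Free Clustered Smoothing: Exact Outlier Tolerance and a Golden-Ratio Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered α-smoothing certifies a multi-modal stochastic predictor without merging its modes. It relies on a partition of the output space that is built at the clean input and reused at the attacked one. We determine how much this partition is worth. Suppose the modes are boxes of probability at least $p$, and the gaps between them exceed $s$ times their diameters. Given the partition, one can remove outliers of any total probability below $p$ while every mode keeps its weight. Without it, the exact tolerance is $0$ for $s<1$, $p/2$ for $1\le s<\varphi$, and $p$ for $s\ge\varphi$, where $\varphi$ is the golden ratio. This holds for all $p\le 1/3$, in every dimension and every norm. The thresholds are attained, with exponentially small error, by a polynomial-time smoother that knows neither the number, the locations nor the diameters of the modes. Its certified radius is optimal in the large-sample limit.

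## 1 Introduction

Randomized smoothing evaluates a predictor on noisy copies of its input and aggregates the results [2]. For regression and structured outputs, the usual aggregates are means, medians, trimmed means and centers of enclosing balls [3–6]. Each certifies a single region. When a predictor describes several distinct behaviors, such as passing an obstacle on either side, the aggregate can discard a behavior or fall between two of them.

Figueiredo et al. [1] address this with *clustered α-smoothing*. They partition the output space, take a trimmed mean in each cell, and select a cell in proportion to its sample count. The result is certified to lie in a union of boxes, one per cell. The partition is constructed at the input $x$, and the guarantee at $x+\delta$ requires that same partition. It therefore does not cover a system that clusters afresh at whatever input it receives. The authors point out this requirement and propose input-dependent partitions as future work. A similar soundness issue is known for input-dependent noise levels [7].

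We ask what is lost, by the best possible method, when the partition is withheld. The difficulty is that one output distribution can have several valid descriptions. A group of samples may be a mode in one description, the edge of a larger mode in another, and noise in a third. A smoother that sees only the attacked input cannot know which description was certified, so it must respect all of them.

The answer depends on the ratio $s$ of gaps to diameters. Write the tolerable outlier probability as a multiple of the smallest mode probability. With the partition this multiple is $1$. Without it, the multiple is

$$
\kappa(s)=\begin{cases}0,&0\le s<1,\\ 1/2,&1\le s<\varphi,\\ 1,&s\ge\varphi,\end{cases}\qquad \varphi=\frac{1+\sqrt5}{2}.\tag{1}
$$

Our contributions are (i) a polynomial-time smoother that needs no partition and is certified for all sufficiently separated families of boxes at once, (ii) matching lower bounds that establish (1), and (iii) the optimal certified radius, together with the exact tolerance when boxes are replaced by convex sets.

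## 2 Preliminaries on randomized smoothing

**Notation.** We write $[N]=\{1,\dots,N\}$. Distances and diameters in the output space $\mathbb R^q$ refer to an arbitrary fixed norm. A *box* is a product of $q$ compact intervals, which may be single points. With $\Phi$ the standard normal distribution function, set $\Psi_t(a)=\Phi(\Phi^{-1}(a)+t)$.

**Randomized smoothing.** A stochastic predictor $h$ is a Markov kernel from $\mathbb R^d$ to $\mathbb R^q$. Let $\mu_x$ be the law of $h(x+\varepsilon)$ for $\varepsilon\sim\mathcal N(0,\sigma^2I)$. We use the Neyman–Pearson bound of [2]: for every Borel set $E$ and every $\|\delta\|_2\le r$,

$$
\Psi_{-r/\sigma}(\mu_x(E))\le\mu_{x+\delta}(E)\le\Psi_{r/\sigma}(\mu_x(E)).\tag{2}
$$

**Definition 1 (Mode system).** A nonempty family of boxes $\mathcal R=\{R_1,\dots,R_M\}$, with union $\tilde R$, is *$s$-separated* if

$$
\operatorname{dist}(R_m,R_n)>s\max\{\operatorname{diam}R_m,\operatorname{diam}R_n\}\qquad(m\ne n).
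$$

It is an *$(s,p,\gamma)$-system* for a distribution $\mu$ if, in addition, $\mu(R_m)\ge p$ for all $m$ and $\mu(\tilde R)\ge1-\gamma$.

Nothing is assumed about the location of the remaining mass.

**Definition 2 (Defect).** A *rule* is a possibly randomized measurable map $F:(\mathbb R^q)^N\to\mathbb R^q$. When it is applied to $N$ independent samples from $\mu$, its *defect* for $\mathcal R$ is

$$
\max\Big\{\mathbb P(F\notin\tilde R),\ \max_m\big[\mu(R_m)-\mathbb P(F\in R_m)\big]\Big\}.
$$

Let $E_N(s,p,\gamma)$ be the infimum over rules of the supremum of the defect over all $\mu$ and all $(s,p,\gamma)$-systems for $\mu$.

The first term measures failure of the certificate, and the second measures mode collapse. Returning a single raw sample has defect at most $\gamma$. The purpose of smoothing is to drive the defect to zero.

Our construction draws on hierarchical clustering. Without outliers, well-separated clusters are nested or disjoint; see [8] for a recent account. With outliers, Balcan, Blum and Vempala [9] recover a target clustering as a pruning of a tree when the smallest cluster is at least five times as large as the outlier set. Balcan, Liang and Gupta [10] give a faster algorithm with factor six. We borrow their idea of first comparing neighborhoods and then linking points with many common neighbors. Both works assume weaker separation than we do, while our stronger assumption allows the factors two and one. Kushagra, Samadi and Ben-David [11] treat noise that forms no large clusters. These works aim to label the inliers correctly. A certificate also requires output points that lie in the boxes of all valid descriptions simultaneously.

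## 3 Partition-Free Smoothing

The smoother has three parameters: a ratio $s\in\{1,\varphi\}$, a minimum cluster size $k$, and an outlier budget $b$. The integers $k,b$ satisfy

$$
0\le b<\kappa(s)\,k,\qquad k\le N.\tag{3}
$$

Given $y_1,\dots,y_N$, put $\rho(i,j)=\|y_i-y_j\|$ and $B(i,e)=\{z\in[N]:\rho(i,z)\le e\}$. The *lens* and the *fringe* of a pair of indices at scale $e$ are

$$
L_e(i,j)=B(i,e)\cap B(j,e),\qquad W_e(i,j)=\big(B(i,se)\cup B(j,se)\big)\setminus L_e(i,j).
$$

We call $e$ *admissible* for $(i,j)$ if

$$
\rho(i,j)\le e,\qquad |L_e(i,j)|\ge k,\qquad |W_e(i,j)|\le b.
$$

Indices $i,j$, possibly equal, are *$\lambda$-mates* if some $e\le\lambda$ is admissible for them. Intuitively, mates could belong to one large cluster whose surroundings are nearly empty.

**Definition 3 (Partition-free smoothing).**

1. Let $G_\lambda$ be the graph on $[N]$ joining two indices when they have at least $k$ common $\lambda$-mates. Let $\mathcal T$ consist of all connected components of size at least $k$ of the graphs $G_\lambda$, $\lambda\ge0$.
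2. For $S\in\mathcal T$, put $g(S)=\min\{b,|S|-k\}$. In each coordinate, discard the $g(S)$ smallest and $g(S)$ largest values of $(y_z)_{z\in S}$. Let $Q(S)$ be the product of the intervals spanned by the remaining values.
3. For $i\in[N]$, take the smallest member of $\mathcal T$ containing $i$. Inside it choose a minimal member $S_i$ of $\mathcal T$, breaking ties by lowest index. Let $T(i)$ be the center of the box
$$
Q_i=\bigcap\{Q(S):S\in\mathcal T,\ S\supseteq S_i\}.
$$

The smoothed predictor $\mathcal H(x)$ draws $N$ independent samples from $\mu_x$ and returns $T(I)$, where $I$ is an independent uniform index.

The graphs $G_\lambda$ increase with $\lambda$ and are eventually complete. Hence members of $\mathcal T$ are nested or disjoint, and $[N]\in\mathcal T$. Lemma A.3 shows that $Q_i$ is never empty. Thus $\mathcal H$ is a single stochastic function, defined at every input.

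**Remark 1 (Relation with clustered α-smoothing).** The smoother of [1] also amounts to selecting a uniform sample and replacing it by a trimmed summary of its cluster. Definition 3 trims along a whole chain of nested clusters, which makes the output valid for coarse and fine descriptions together. Any point of $Q_i$ could replace its center.

**Robustness Guarantees.** The boxes in the following certificate are never shown to the smoother. All proofs are in Appendix A.

**Theorem 3.1 (Certification without a partition).** *Assume (3). Let $\mathcal R$ be any $s$-separated family with $\mu_x(R_m)\ge p_m$ for all $m$ and $\mu_x(\tilde R)\ge1-\gamma$. For $r\ge0$, define*

$$
\eta=\mathbb P\big(\mathrm{Bin}(N,\Psi_{r/\sigma}(\gamma))>b\big)+\sum_{m=1}^M\mathbb P\big(\mathrm{Bin}(N,\Psi_{-r/\sigma}(p_m))<k\big).\tag{4}
$$

*Then, for every $\|\delta\|_2\le r$ and every $m$,*

$$
\mathbb P\big(\mathcal H(x+\delta)\in\tilde R\big)\ge1-\eta,\qquad
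\mathbb P\big(\mathcal H(x+\delta)\in R_m\big)\ge\mu_{x+\delta}(R_m)-\eta.
$$

**Optimality.** Our main result shows that the two separation ratios and the two outlier budgets in (3) are the only ones that matter.

**Theorem 3.2 (Exact outlier tolerance).** *Fix $q\ge1$, $s\ge0$, $0<p\le1/3$ and $\gamma>0$.*

*(a) If $\gamma<\kappa(s)p$, then partition-free smoothing, with parameters depending only on $(N,s,p,\gamma)$, achieves*

$$
E_N(s,p,\gamma)\le\Big(1+\frac1p\Big)\exp\Big(-\frac{N(\kappa(s)p-\gamma)^2}{8p}\Big).
$$

*(b) If $\gamma\ge\kappa(s)p$, then $E_N(s,p,\gamma)\ge\min\{\gamma,p\}/3$ for every $N$.*

In particular, when $\kappa(s)p\le\gamma\le p$, no number of samples improves on the raw sample's guarantee by more than a factor of three.

The golden ratio arises from a light mode lying between two heavy ones. One description attaches its left half to the left neighbor and treats its right half as noise. Another does the reverse, and a third keeps it as a mode. If the light mode has length $1$ and both gaps have length $u$, all three descriptions are separated exactly when $u>s$ and $u+1>su$. Such a $u$ exists precisely when $s<\varphi$.

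For comparison, we give the rule the side information used in [1]. This is the *generalized Voronoi partition* of $\mathcal R$, which assigns each point to its nearest box in Euclidean distance.

**Proposition 3.3 (Tolerance with the partition).** *Let $s\ge0$, $0<p\le1/3$ and $\gamma>0$. If the rule also receives the generalized Voronoi partition of $\mathcal R$, the optimal worst-case defect tends to zero if and only if $\gamma<p$.*

So the partition is indispensable below ratio $1$, doubles the tolerance between $1$ and $\varphi$, and does not raise it from $\varphi$ onward. Combining these results with (2) determines the best radius.

**Corollary 3.4 (Optimal certified radius).** *Let $s\ge1$, $0<p\le1/3$ and $0<\gamma<\kappa(s)p$. Let $t^*>0$ be the unique solution of $\Psi_t(\gamma)=\kappa(s)\Psi_{-t}(p)$. Consider the worst defect at $x+\delta$ over all predictors, all $(s,p,\gamma)$-systems for $\mu_x$, and all $\|\delta\|_2\le r$.*

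*(a) If $r<\sigma t^*$, partition-free smoothing with suitable $k,b$ makes this defect exponentially small in $N$.*

*(b) If $r\ge\sigma t^*$, this defect is at least $\Psi_{-t^*}(p)/3$ for every rule and every $N$.*

*For $s\ge\varphi$, part (b) also holds for rules given the partition, and*

$$
\sigma t^*=\frac\sigma2\big(\Phi^{-1}(p)-\Phi^{-1}(\gamma)\big).
$$

This is the classification radius of [2], with the lightest mode as the top class and the outliers as the runner-up.

The same tree also handles regions other than boxes, at a cost in tolerance.

**Proposition 3.5 (Convex modes).** *Let $q\ge2$, $0<p\le1/3$ and $\gamma>0$, and allow arbitrary compact convex sets in Definition 1. Then the optimal worst-case defect tends to zero if and only if $s\ge1$ and $\gamma<p/q$.*

**Remark 2 (Dropping the weight requirement).** In high dimension, the failure for $s<1$ persists even if mode collapse is allowed. For the $\ell_\infty$ norm and odd $q\ge3$, every rule has $\mathbb P(F\notin\tilde R)\ge1/q$ for some two-box $(s,1/3,1/q)$-system (Appendix A.6).

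## 4 Algorithm

Prediction and certification are separate procedures. Prediction uses only the received input.

**Algorithm 1 (Prediction at $x'$).**

1. Draw $y_1,\dots,y_N$ from $\mu_{x'}$ and compute all distances $\rho(i,j)$.
2. For each pair, compute its least admissible scale $e(i,j)$.
3. Let $\lambda(i,j)$ be the $k$-th smallest of the values $\max\{e(i,z),e(j,z)\}$, $z\in[N]$.
4. Run single linkage on $\lambda(\cdot,\cdot)$, merging ties simultaneously. The components of size at least $k$ form $\mathcal T$.
5. Draw $I$ uniformly and return $T(I)$.

For Step 2, let $u_z$ and $l_z$ be the larger and the smaller of $\rho(i,z)$ and $\rho(j,z)$. Then

$$
|L_e|=\#\{z:u_z\le e\},\qquad |W_e|=\#\{z:l_z\le se\}-|L_e|.
$$

Lowering an admissible $e$ to $\max_{z\in L_e}u_z$ preserves the lens and can only shrink the fringe. The new value is at least $\rho(i,j)$ because $j\in L_e$. Hence $e(i,j)$ is one of the $u_z$, and sorting the two lists finds it. If the norm takes $O(q)$ operations to evaluate, the total cost is $O(N^3\log N+N^2q)$, in addition to the $N$ predictor calls.

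**Algorithm 2 (Certification at $x$ with confidence $1-\beta$).**

1. Propose boxes by any method, for instance by clustering pilot samples as in [1].
2. While two boxes violate $s$-separation, replace them by their bounding box.
3. From fresh samples, compute Clopper–Pearson lower bounds [12] on each $\mu_x(R_m)$ and on $\mu_x(\tilde R)$, each with error probability $\beta/(M+1)$.
4. Return the boxes and the value (4).

By a union bound, the hypotheses of Theorem 3.1 hold with confidence $1-\beta$. Algorithm 2 does not alter the predictor, so it can be run at several resolutions for the same $\mathcal H$.

## 5 Worked Example

Take two $\varphi$-separated boxes of probability $0.49$ each, whose Voronoi cells have probability $1/2$ each. Let $r=\sigma/2$, $N=100$, $k=16$ and $b=15$. Then $\Psi_{1/2}(0.02)<0.0602$ and $\Psi_{-1/2}(0.49)>0.2997$. The relative-entropy Chernoff bound gives

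$$
\eta\le e^{-6.2}+2e^{-6.0}<0.01.
$$

The output therefore lies in the two boxes with probability above $0.99$, although the clustering is recomputed after the attack.

The bound of [1, Theorem 3.1] is an infimum over the cell probabilities, and $(\Phi(1/2),\Phi(-1/2))$ is feasible for it. At that point, the conditional coverage it uses for the first cell is $\Psi_{-1/2}(0.49)/\Phi(1/2)<0.44$. Trimming requires a majority, so this cell's contribution vanishes as $N\to\infty$. The limit superior of their bound is thus at most $\Phi(-1/2)<0.31$, for every $\alpha$. This gap comes from bounding boxes and cells separately in the analysis, and does not mean that their fixed-partition smoother performs worse.

## 6 Limitations

We report no experiments, and the nearly cubic running time suits moderate $N$. The parameters $k,b$ must be fixed before the input is seen, so the optimal radius is attained for the pair $(p,\gamma)$ to which they are tuned. The lower bounds assume $p\le1/3$ and concern rules that observe the sampled outputs only. Optimality is over the class in Definition 1, which bounds the *total* outlier probability. A fixed partition with separate outlier bounds for each cell can certify instances outside that class. Finally, we claim no efficient algorithm for Proposition 3.5 in high dimension.

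## 7 Conclusion

Once gaps exceed $\varphi$ times the mode diameters, clustered smoothing can dispense with its partition at no cost in worst-case outlier tolerance or limiting certified radius. Between ratios $1$ and $\varphi$ exactly half of the tolerance is lost, and below $1$ all of it is lost. It remains open to find the best error exponent and to attain the same thresholds in nearly quadratic time.

## References

[1] E. Figueiredo, F. Mathiesen, J. Schumann, J. Kober, A. Zgonnikov, L. Laurenti. Clustered randomized smoothing for stochastic prediction functions. arXiv:2608.12037, 2026.

[2] J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.

[3] P. Chiang et al. Detection as regression: Certified object detection with median smoothing. NeurIPS, 2020.

[4] A. M. Rekavandi, F. Farokhi, O. Ohrimenko, B. Rubinstein. Certified adversarial robustness via randomized α-smoothing for regression models. NeurIPS, 2024.

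[5] A. Kumar, T. Goldstein. Center smoothing: Certified robustness for networks with structured outputs. NeurIPS, 2021.

[6] J. Zhang, N. Frank. Higher-order certified robustness for regression. arXiv:2607.05536, 2026.

[7] P. Súkeník, A. Kuvshinov, S. Günnemann. Intriguing properties of input-dependent randomized smoothing. ICML, 2022.

[8] D. Kuroda, M. Dreveton, M. Grossglauser, P. Thiran. Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance. arXiv:2609.11173, 2026.

[9] M.-F. Balcan, A. Blum, S. Vempala. A discriminative framework for clustering via similarity functions. STOC, 2008.

[10] M.-F. Balcan, Y. Liang, P. Gupta. Robust hierarchical clustering. JMLR 15, 2014.

[11] S. Kushagra, S. Samadi, S. Ben-David. Finding meaningful cluster structure amidst background noise. ALT, 2016.

[12] C. J. Clopper, E. S. Pearson. The use of confidence or fiducial limits illustrated in the case of the binomial. Biometrika 26, 1934.

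[13] L. Danzer, B. Grünbaum, V. Klee. Helly's theorem and its relatives. Proc. Sympos. Pure Math. VII, 1963.

## Appendix A: Technical Proofs

### A.1 Proof of Theorem 3.1

We first prove four deterministic lemmas. Fix $y_1,\dots,y_N$ and parameters satisfying (3). In particular $k>b$.

A *description* is a nonempty family of disjoint subsets of $[N]$, called *clusters*, such that:

- every cluster has at least $k$ indices;
- at most $b$ indices lie in no cluster;
- $\rho(a,a')>s\max\{\operatorname{diam}A,\operatorname{diam}A'\}$ whenever $a\in A$ and $a'\in A'$ lie in distinct clusters.

Indices in a cluster are *inliers* and the others are *outliers*. The last condition implies the following fact.

$$
\text{An inlier within distance } s\operatorname{diam}A \text{ of a member of } A \text{ belongs to } A.\tag{5}
$$

**Lemma A.1 (No bridges).** *Let $A\ne A'$ be clusters of a description, and put $D=\max\{\operatorname{diam}A,\operatorname{diam}A'\}$. No index is a $D$-mate of both a member of $A$ and a member of $A'$.*

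*Proof.* Suppose $e\le D$ is admissible for $(v,a)$ and $e'\le D$ is admissible for $(v,a')$, where $a\in A$ and $a'\in A'$. Denote the lenses by $L,L'$ and the fringes by $W,W'$. Members of $A$ and $A'$ are more than $D$ apart, so

$$
L\cap A'=\emptyset,\qquad L'\cap A=\emptyset.\tag{6}
$$

*Case $s=1$, $k>2b$.* By symmetry assume $e\le e'$. Then $L\subseteq B(v,e')$, so $L\setminus L'\subseteq W'$.

An index in $L\cap L'$ is within $D$ of both $a$ and $a'$. If it were an inlier, (5) would place it in a cluster among $A,A'$ of diameter $D$, contradicting (6). Thus $L\cap L'$ consists of outliers. It follows that

$$
k\le|L|=|L\setminus L'|+|L\cap L'|\le2b,
$$

a contradiction.

*Case $s=\varphi$, $k>b$.* We have $\varphi D<\rho(a,a')\le e+e'\le e+D$. Since $\varphi(\varphi-1)=1$, this gives $\varphi e>D$. Likewise $\varphi e'>D$.

Let $z\in A$. If $z\notin L$, then $\rho(z,a)\le D<\varphi e$ shows that $z\in W$. If $z\in L$, then $\rho(z,v)\le e\le D<\varphi e'$, while $z\notin L'$ by (6), so $z\in W'$. Hence $A\subseteq W\cup W'$, and by symmetry $A'\subseteq W\cup W'$. Therefore

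$$
2k\le|A|+|A'|\le|W|+|W'|\le2b,
$$

a contradiction. ∎

**Lemma A.2 (One tree for all descriptions).** *For every cluster $A$ of every description, there is $S_A\in\mathcal T$ such that $A\subseteq S_A$ and $S_A\setminus A$ consists of outliers of that description.*

*Proof.* Put $\lambda=\operatorname{diam}A$ and let $a,a'\in A$. The lens $L_\lambda(a,a')$ contains $A$, so by (5) the fringe $W_\lambda(a,a')$ contains only outliers. Thus all members of $A$ are $\lambda$-mates of one another and of themselves. Any two have at least $k$ common mates, so $A$ lies in one component $S_A$ of $G_\lambda$. This component belongs to $\mathcal T$.

Let $U\supseteq A$ be the set of indices that have a $\lambda$-mate in $A$. Suppose $i\in U$ and $ij$ is an edge of $G_\lambda$. The at least $k>b$ common mates of $i$ and $j$ include an inlier $z$. By Lemma A.1, $z$ cannot lie in a cluster other than $A$. Hence $z\in A$ and $j\in U$.

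This proves $S_A\subseteq U$. Every index of $U$ is within $\lambda$ of a member of $A$, so (5) finishes the proof. ∎

**Lemma A.3 (Compatible trimming).** *For every sample and every $i$, the box $Q_i$ is nonempty.*

*Proof.* Fix a coordinate $c$, and let $[l(S),u(S)]$ be the corresponding side of $Q(S)$. The members of $\mathcal T$ containing $S_i$ form a chain. It suffices to prove $l(S)\le u(S')$ for any $S,S'$ in this chain. Put

$$
P=\{z\in S:y_z^{(c)}\ge l(S)\},\qquad P'=\{z\in S':y_z^{(c)}\le u(S')\}.
$$

By the definition of $g$, we have $|P|,|P'|\ge k$ and $|S\setminus P|,|S'\setminus P'|\le b$. If $S\subseteq S'$, then $P$ is a subset of $S'$ with more than $b$ elements, so it meets $P'$. The case $S'\subseteq S$ is symmetric. A common index $z$ gives $l(S)\le y_z^{(c)}\le u(S')$. ∎

**Lemma A.4 (Simultaneous validity).** *Fix any description and any $i\in[N]$. Then $T(i)$ lies in the bounding box of $(y_z)_{z\in A}$ for some cluster $A$. If $i$ is an inlier, $A$ can be taken to be its own cluster.*

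*Proof.* For every cluster $A$, Lemma A.2 gives

$$
|S_A\setminus A|\le\min\{b,|S_A|-k\}=g(S_A).
$$

In each coordinate, trimming therefore removes every value outside the range of $A$. So $Q(S_A)$ is contained in the bounding box of $A$, and it suffices to find $A$ with $S_i\subseteq S_A$.

If $i\in A$, then $S_A$ contains the smallest member of $\mathcal T$ containing $i$, and hence contains $S_i$. For an arbitrary $i$, the set $S_i$ has more than $b$ elements, so it meets some cluster $A$. Then $S_i$ and $S_A$ are nested, and minimality gives $S_i\subseteq S_A$. ∎

*Proof of Theorem 3.1.* Let $Y_1,\dots,Y_N$ be the samples from $\mu_{x+\delta}$. Let $\mathcal G$ be the event that every $R_m$ contains at least $k$ samples and at most $b$ samples lie outside $\tilde R$. By (2), monotonicity of binomial tails and a union bound, $\mathbb P(\mathcal G^c)\le\eta$.

On $\mathcal G$, the sets $A_m=\{i:Y_i\in R_m\}$ form a description, and the bounding box of $A_m$ lies in $R_m$. By Lemma A.4, on this event $T(I)\in\tilde R$, and $Y_I\in R_m$ implies $T(I)\in R_m$. Since $Y_I$ has law $\mu_{x+\delta}$, both inequalities follow. ∎

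### A.2 Proof of Theorem 3.2

**Part (a).** Write $\kappa=\kappa(s)$, $\Delta=\kappa p-\gamma$ and $\tau=(\gamma+\kappa p)/2$. Run the smoother with ratio $1$ if $s<\varphi$ and with ratio $\varphi$ otherwise. Choose

$$
b=\lfloor N\tau\rfloor,\qquad k=\lfloor N\tau/\kappa\rfloor+1.
$$

Then $b\le N\tau<\kappa k$, and $k\le N$ because $\tau/\kappa<p$. So (3) holds. Since $M\le1/p$, the preceding proof bounds the defect by

$$
\mathbb P\big(\mathrm{Bin}(N,\gamma)>N\tau\big)+p^{-1}\,\mathbb P\big(\mathrm{Bin}(N,p)\le N\tau/\kappa\big).
$$

By the Chernoff bound, the tail of $\mathrm{Bin}(N,a)$ beyond $Nu$, on the side away from its mean, has probability at most $\exp\big(-N(u-a)^2/(2\max\{u,a\})\big)$. Here $\tau-\gamma=\Delta/2$, $p-\tau/\kappa\ge\Delta/2$ and $\tau\le p$. Both probabilities are therefore at most $\exp(-N\Delta^2/(8p))$.

**Part (b).** All examples lie on the first coordinate axis, so ratios of distances do not depend on the norm. In each case we give one distribution $\mu$ with several systems. Let $\nu$ be the output law of an arbitrary rule under $\mu$, and let $\theta$ be its largest defect over these systems.

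*Case $s<1$.* Put $\gamma'=\min\{\gamma,p\}$. Give the points $0,1,2$ masses $(1-\gamma')/2,\ \gamma',\ (1-\gamma')/2$. Since $(1-\gamma')/2\ge p$, each of

$$
\{[0,1],\{2\}\},\qquad\{\{0\},[1,2]\},\qquad\{\{0\},\{2\}\}
$$

is an $(s,p,\gamma)$-system. The first two give $\nu([0,1])+\nu([1,2])\ge1+\gamma'-2\theta$, so $\nu(\{1\})\ge\gamma'-2\theta$. The third gives $\nu(\{1\})\le\theta$. Hence $\theta\ge\gamma'/3$.

*Case $1\le s<\varphi$ and $\gamma\ge p/2$.* Give the points $0,\ \varphi,\ \varphi+1,\ 2\varphi+1$ masses $(1-p)/2,\ p/2,\ p/2,\ (1-p)/2$. With $C=[\varphi,\varphi+1]$, consider

$$
\mathcal R^0=\{\{0\},C,\{2\varphi+1\}\},\quad
\mathcal R^1=\{[0,\varphi],\{2\varphi+1\}\},\quad
\mathcal R^2=\{\{0\},[\varphi+1,2\varphi+1]\}.
$$

In each family the smallest ratio of gap to diameter is $\varphi=(\varphi+1)/\varphi>s$. All boxes have mass at least $p$, and the uncovered masses are $0,\ p/2,\ p/2$.

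The system $\mathcal R^0$ gives $\nu(C)\ge p-\theta$. Every point of $C$ is left uncovered by $\mathcal R^1$ or by $\mathcal R^2$, so $\nu(C)\le2\theta$. Hence $\theta\ge p/3$.

*Case $\gamma\ge p$, with any $s$.* Put $\ell=s+1$. Give the points $-1,\ 0,\ \ell+1$ masses $p,\ p,\ 1-2p$. Both

$$
\{\{0\},[\ell,\ell+1]\}\qquad\text{and}\qquad\{\{-1\},\{\ell+1\}\}\tag{7}
$$

are $(s,p,\gamma)$-systems. They give $p-\theta\le\nu(\{0\})\le\theta$, so $\theta\ge p/2$. ∎

### A.3 Proof of Proposition 3.3

Suppose $\gamma<p$. Select a uniform sample and return the coordinatewise median of the samples in its cell. This is the smoother of [1] with $\alpha$ sufficiently close to $1/2$.

Choose $k,b$ as in Appendix A.2 with $\kappa=1$. On the event $\mathcal G$, each box contains a strict majority of the samples in its cell, and hence contains their median. The defect is therefore at most $\mathbb P(\mathcal G^c)$, which tends to zero uniformly.

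Suppose $\gamma\ge p$. The two systems in (7) induce the same partition, with boundary $y^{(1)}=\ell/2$. The rule has the same output law for both, so the bound $\theta\ge p/2$ still applies. ∎

### A.4 Proof of Corollary 3.4

Write $\kappa=\kappa(s)$. The function $\Psi_t(\gamma)-\kappa\Psi_{-t}(p)$ is continuous and strictly increasing in $t$. It is negative at $0$ and tends to $1$, so $t^*$ exists and is unique. For $\kappa=1$, applying $\Phi^{-1}$ gives the stated formula.

**Part (a).** By (2), an $(s,p,\gamma)$-system for $\mu_x$ is an $(s,\Psi_{-r/\sigma}(p),\Psi_{r/\sigma}(\gamma))$-system for $\mu_{x+\delta}$. Theorem 3.2(a) applies when $r<\sigma t^*$.

**Part (b).** Put $p^*=\Psi_{-t^*}(p)$, $x=0$ and $\delta=(\sigma t^*,0,\dots,0)$. Define the disjoint half-spaces

$$
J_-=\{z:z^{(1)}\le\sigma\Phi^{-1}(p)\},\qquad J_+=\{z:z^{(1)}>-\sigma\Phi^{-1}(\gamma)\}.
$$

Their probabilities are $p$ and $\gamma$ under $\mathcal N(0,\sigma^2I)$. Under $\mathcal N(\delta,\sigma^2I)$ they are $p^*$ and $\kappa p^*$.

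Let $\mu$ be the second example of Appendix A.2 if $\kappa=1/2$, and the third if $\kappa=1$, with $p^*$ in place of $p$. For each system in that example, we construct a predictor with $\mu_\delta=\mu$ for which it is an $(s,p,\gamma)$-system for $\mu_0$.

- For $\mathcal R^0$, draw $h(z)$ from $\mu(\cdot\mid C)$ on $J_-$ and from $\mu(\cdot\mid C^c)$ elsewhere. The clean box masses are $(1-p)/2,\ p,\ (1-p)/2$.
- For $\mathcal R^1$ or $\mathcal R^2$, let $h(z)$ be the uncovered atom on $J_+$, and draw it from $\mu(\cdot\mid\tilde R)$ elsewhere. The clean outlier mass is $\gamma\le p^*/2$. Each box therefore has clean mass at least its $\mu$-mass, which is at least $1/3\ge p$.
- For either system in (7), let $h$ equal the covered point of $\{-1,0\}$ on $J_-$, the uncovered one on $J_+$, and $\ell+1$ elsewhere. The clean box masses are $p$ and $1-p-\gamma\ge p$, and the outlier mass is $\gamma$.

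Within each example, the rule receives samples from the same law $\mu$ at $\delta$. Appendix A.2 gives a defect of at least $p^*/3$ for one of these predictors. For $s\ge\varphi$, Appendix A.3 shows that the partition does not help. ∎

### A.5 Proof of Proposition 3.5

We use Helly's theorem [13]: a finite family of convex sets in $\mathbb R^q$ has a common point if every subfamily of at most $q+1$ sets does. The argument adapts the classical proof of the centerpoint theorem.

Suppose $s\ge1$ and $\gamma<p/q$. Choose $k,b$ as in Appendix A.2 with $\kappa=1/q$, so that $k>qb\ge2b$. Build $\mathcal T$ with ratio $1$. For an index $i$, consider all pairs $(P,S)$ with

$$
S_i\subseteq S\in\mathcal T,\qquad P\subseteq S,\qquad|P|\ge k,\qquad|S\setminus P|\le b.
$$

Among at most $q+1$ such pairs, pick one, $(P_0,S_0)$, whose second member is smallest. Each other set $P$ omits at most $b$ indices of $P_0$. Since $qb<k$, these sets share an index. By Helly's theorem, all the hulls $\operatorname{conv}\{y_z:z\in P\}$ have a common point. Let $T(i)$ be the common point of least Euclidean norm.

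Whenever $S_i\subseteq S_A$, the pair $(A,S_A)$ is among those considered. Lemma A.4 therefore holds with convex hulls in place of bounding boxes, and the probability estimates apply with $\kappa=1/q$.

For the converse, the example for $s<1$ in Appendix A.2 already uses convex sets. If $\gamma\ge p/q$, put mass $p/q$ on each vertex of a $q$-simplex with facets $C_0,\dots,C_q$. Put the remaining mass, which is at least $1/2$, at a sufficiently distant point $o$. Each $\{C_j,\{o\}\}$ is an $(s,p,\gamma)$-system. The facets have no common point, so every point of $C_0$ is left uncovered by one of the other $q$ systems. Hence $p-\theta\le\nu(C_0)\le q\theta$, and $\theta\ge p/(q+1)$. ∎

### A.6 Proof of Remark 2

Let $q=2m+1$, and index both points and coordinates by $\mathbb Z_q$. Put $A_v=\{v+1,\dots,v+m\}$, so that $A_v$, $A_{v+m}$ and $\{v\}$ partition $\mathbb Z_q$. Define

$$
y_j^{(v)}=\begin{cases}0,&j\in A_v,\\ 1,&j\in A_{v+m},\\ 1/2,&j=v.\end{cases}
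$$

Let $\mu$ be uniform on the points $y_j$, and let $H_v$ be the bounding box of $\{y_j:j\in A_v\}$. The boxes $H_v$ and $H_{v+m}$ lie in opposite faces of the unit cube. In the $\ell_\infty$ norm their distance is $1$ and their diameters are at most $1$. Each has mass $m/q\ge1/3$, so together they form an $(s,1/3,1/q)$-system for every $s<1$.

Fix any point $z$ and put $J=\{v:z\in H_v\}$. The sets $J$ and $J-m$ are disjoint, so $|J|\le m$. Thus $z\in H_v\cup H_{v+m}$ for at most $2m=q-1$ values of $v$. Integrating against the output law gives

$$
\sum_{v\in\mathbb Z_q}\mathbb P(F\notin H_v\cup H_{v+m})\ge1,
$$

so one of the terms is at least $1/q$. ∎
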